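# How Far Can a Neural Operator Itself Be Debiased?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator is trained once and then queried for many quantities of interest. The estimator DOPE of Hess et al. (2026) reduces the bias in one such quantity from first to second order in the operator error $\epsilon$, but it must return to the data for each new functional. We determine how much of this gain can be built into a single model. (1) For every surrogate with Sobolev-smooth outputs and every input law, we characterize the minimax plug-in error over smooth functionals by a width $\Psi$ of Kolmogorov type. The bounds match up to constants whenever $\Psi\ge C\epsilon^2\log n$, and the lower bound covers all operators, ensembles and generative models. (2) For smooth solution families with $D\ge2$ parameters, the $n^{-1/4}$ accuracy requirement of DOPE is replaced by a sharp threshold whose exponent tends to $1/2$ as $D$ grows. For infinite-dimensional product laws, the optimal error is of first order up to an exact logarithmic factor. (3) Negative weights remove this obstruction, and we determine how large they must be.

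## 1 Introduction

The cost of a neural operator (Kovachki et al., 2023) is paid once. A trained surrogate $\hat S$ of a solution operator $S_0$ can be handed to others, who evaluate on it whichever functional $g$ they need. Hess et al. (2026) point out that these plug-in values inherit the surrogate's error $\epsilon$ at first order. Their estimator DOPE uses a few noisy measurements on each of $n$ trajectories to estimate $\mathbb E[g(S_0(A))]$ with error $n^{-1/2}+\epsilon^2$.

DOPE corrects a number and leaves the operator unchanged. Each new functional needs a new Riesz weight and renewed access to the measurements. In this paper, ***we ask how far the correction can be moved into the model***, so that plain plug-in evaluation is accurate for every smooth functional.

**Examples:** ① A pharmacokinetic model is distributed without the patient records, and each clinic applies its own measure of exposure. ② A climate emulator publishes an ensemble of fields, which later enters impact studies that its developers did not foresee.

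*Why the answer is not obvious:* The model is judged only through the law of its outputs. It may predict individual inputs badly, add noise, or reweight its outputs. Moreover, it only has to be accurate on average for each fixed functional, and may fail for some functional on every data set. Lower bounds for learning the operator, or for estimating a law in an integral probability metric, therefore do not apply.

**Contributions.**

① We characterize the best achievable error **for each surrogate and input law** (Theorem 4.2). A recalibration of the surrogate attains it.

② We compute the resulting rates (Section 5). Consider fields of smoothness $s>d$ on a $d$-dimensional domain that depend on $D\ge2$ parameters. If $\epsilon=n^{-\gamma}$, a root-$n$ model exists **if and only if** $\gamma\ge\frac{D-1}{2(D-d/s)}$. For infinite-dimensional product laws, no training procedure improves on $\epsilon$ by more than a power of $\log n$.

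③ We extend the analysis to signed ensembles (Theorem 4.4). In high dimension, the total absolute weight needed to reach error $\epsilon^2$ is of exact order $\epsilon^{-1-d/s}$.

## 2 Related Work

• **Debiasing one functional:** Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) prove that first-order debiasing is optimal for many targets when only black-box error bounds are available. Gu et al. (2026) obtain sharper rates from finer information on the learner, and Chang & Kuchibhotla (2026) debias smooth functionals on Banach spaces. ⇒ *In these works, the estimator knows its target.*

• **One fit for many functionals:** Targeted learning (van der Laan & Rubin, 2006) updates a fit for a chosen target. Qiu et al. (2021) use series built from an initial fit, and Cho et al. (2024) use kernel updates, to obtain efficient plug-in estimates for many targets at once. These works give sufficient conditions. Our recalibration follows the idea of Qiu et al.

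The closest impossibility result is due to Bickel & Ritov (2003). They show that a *rate-optimal* nonparametric estimator cannot be plug-in efficient for very large classes of linear functionals. ⇒ *We place no accuracy requirement on the model, and we obtain the optimal rate for each output law. To our knowledge, no such characterization was previously available.*

Supplement A credits the tools used in the proofs.

## 3 Problem Formulation

• **Function spaces:** Let $\Omega=[0,1]^d$ carry Lebesgue measure $\mu$, and let $\mathcal U=L^2(\mu)$ with norm $\|\cdot\|$. Let $(e_j)_{j\ge1}$ be the real trigonometric basis ordered by frequency, so that $e_1=1$ and $|e_j|\le\sqrt2$. For $s>0$, put
$$\alpha=s/d,\qquad \|u\|_s^2=\sum_j j^{2\alpha}\langle u,e_j\rangle^2,\qquad \mathcal B=\{u:\|u\|_s\le1\}.$$
The norm $\|\cdot\|_s$ is equivalent to the periodic Sobolev norm.

• **Surrogate:** Fix an input law $P_A$ and a measurable map $\hat S:\mathcal A\to\mathcal B$, for example a neural operator trained on separate data. Write $U=\hat S(A)$, let $\nu$ be the law of $U$, and set $\Delta=S_0-\hat S$.

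• **Measurements:** We observe $n\ge2$ independent copies of $(A,(X_k,Y_k)_{k\le K})$, with $K\ge1$ fixed. Given $A$, the pairs $(X_k,Y_k)$ are i.i.d., the location $X$ has density $1/\xi_0(A)$, and $\mathbb E[Y\mid A,X]=S_0(A)(X)$. The inverse design weight is fixed and satisfies $C_0^{-1}\le\xi_0\le C_0$.

**Assumption 3.1 (Surrogate error).** *For a given $\epsilon\in[n^{-1/2},1]$,*
$$\mathbb E\|\Delta(A)\|^2\le\epsilon^2,\qquad \mathbb E\|\Delta(A)\|_s^2\le1,\qquad \mathbb E\big[(Y-\hat S(A)(X))^2\mid A,X\big]\le2 .$$

Let $\mathcal P$ be the set of data distributions satisfying these conditions.

• **Functionals:** We normalize the smoothness condition of Hess et al. The class $\mathcal G$ consists of the twice continuously Fréchet differentiable $g:\mathcal U\to\mathbb R$ with $|g(0)|\le1$, $\|\nabla g(0)\|\le1$ and $\|\mathrm D^2g\|\le1$ everywhere. The target is $\theta_g=\mathbb E[g(S_0(A))]$.

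> **Objective.** A *learner* maps the data, possibly at random, to a probability measure $\hat\nu$ on $\mathcal U$. It knows $\hat S,P_A,\xi_0,s,\epsilon$, but not $g$. Writing $\hat\nu g=\int g\,\mathrm d\hat\nu$, we study
> $$\mathfrak R=\inf_{\hat\nu}\ \sup_{P\in\mathcal P}\ \sup_{g\in\mathcal G}\ \mathbb E_P\,|\hat\nu g-\theta_g| .$$

An undefined integral counts as infinite loss. Any retrained operator $\tilde S$ defines a learner through the law of $\tilde S(A)$. So does any generative model, and any ensemble whose weights are nonnegative and sum to one.

There are two benchmarks. The original plug-in $\hat\nu=\nu$ has error $\lesssim\epsilon$. DOPE, which knows $g$, has error $\lesssim n^{-1/2}+\epsilon^2$ with the weight $\xi_0\nabla g(\hat S)$. Unless stated otherwise, constants depend only on $(s,d,K,C_0)$.

## 4 Debiasing the operator

We proceed in three steps. ① We define the width $\Psi$ and a recalibrated operator (§4.1). ② We show that this operator is optimal (§4.2). ③ We allow negative weights (§4.3).

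### 4.1 A width and a recalibration

For $t\ge0$, put
$$m_t=2^t\lceil\epsilon^{-1/\alpha}\rceil,\qquad b_t=m_t^{-\alpha}.$$
Split the frequencies into the blocks $I_0=\{j\le2m_0\}$ and $I_t=\{m_t<j\le2m_t\}$ for $t\ge1$. The surrogate error in block $t$ is at most of order $b_t$.

Let $\mathcal F$ consist of all sequences of maps $F_t:\mathcal B\to\ell^2$ such that
$$\sum_t\|F_t(u)\|^2\le1,\qquad\sum_t\|F_t(u)-F_t(u')\|^2\le\|u-u'\|^2. \tag{1}$$
For a finite-dimensional subspace $V\subset L^2(\nu)$, let $\Pi_V$ be the orthogonal projection onto $V$, applied to each coordinate.

**Definition 4.1 (Width).** With the infimum taken over sequences of finite-dimensional subspaces of $L^2(\nu)$, set
$$\Psi=\inf_{(V_t)}\Bigg\{\sup_{F\in\mathcal F}\Big(\sum_tb_t^2\,\|F_t-\Pi_{V_t}F_t\|_{L^2(\nu)}^2\Big)^{1/2}+\frac1n\sum_tm_t\dim V_t\Bigg\}.$$

The width depends on the surrogate only through $\nu$, and $0<\Psi\le\epsilon$.

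Choose $(V_t)$ attaining the infimum within a factor of two. Let $(f_r)$ be an orthonormal basis, in $L^2(P_A\otimes\mu)$, of the span of the functions $v(\hat S(a))e_j(x)$ with $v\in V_t$, $j\in I_t$ and $t\ge0$. Define the weighted residuals
$$R_{ik}=\xi_0(A_i)(X_{ik})\big(Y_{ik}-\hat S(A_i)(X_{ik})\big).$$
The **recalibrated operator** is
$$\tilde S=\hat S+\sum_r\Big(\frac1{nK}\sum_{i,k}R_{ik}f_r(A_i,X_{ik})\Big)f_r . \tag{2}$$

### 4.2 Theoretical properties

**Theorem 4.2 (Optimal debiasing of an operator).** *There are constants $c,C,C_*>0$ such that, for every $\hat S$ and $P_A$:*

*(i) The law of $\tilde S(A)$ has worst-case risk at most $C(n^{-1/2}+\epsilon^2+\Psi)$.*

*(ii) We have $\mathfrak R\ge cn^{-1/2}$. If $\Psi\ge C_*\epsilon^2\log n$, then also $\mathfrak R\ge c\Psi$, and hence*
$$\mathfrak R\asymp n^{-1/2}+\Psi .$$

*Proof.* See Supplements B.1–B.3. ∎

Thus $\Psi$ is the price of not knowing the functional. To remove the first-order bias, a model must move its outputs in all directions in which the surrogate may be wrong, and each direction adds noise. Within a probability measure, the squared displacements cannot cancel. A smooth functional, the squared distance to $\mathcal B$, detects them. The proof shows that no learner escapes this trade-off, even with Gaussian noise of known variance.

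**Remark 4.3 (Estimated designs).** Replacing $\xi_0$ in (2) by a fixed estimate with $|\hat\xi/\xi_0-1|\le\eta\le1$ adds $O(\epsilon\eta)$ to the bound in (i); see Supplement B.1.

### 4.3 Signed ensembles

Jackknife and bootstrap corrections combine plug-in values with weights of both signs (see Jiao & Han, 2020). Let $\mathfrak R_W$ be the minimax risk when $\hat\nu$ may be any signed measure of total variation at most $W$.

**Theorem 4.4 (The cost in negative weights).** *Let $s>d$ and $W\ge2$. For every $\hat S$ and $P_A$,*
$$\mathfrak R_W\lesssim n^{-1/2}+\epsilon^2+\epsilon^{1-d/s}/W .$$
*Conversely, suppose that $(\langle U,e_j\rangle)_{j\le D}$ has, on some cube in $\mathbb R^D$, a density bounded above and away from zero. Then*
$$\mathfrak R_W\ge c\min\big\{\epsilon n^{-2/D},\ \epsilon^{1-d/s}/W\big\}-\epsilon^2,$$
*where $c$ also depends on $D$, the cube and the density bounds.*

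*Proof.* See Supplement B.4. ∎

Under this density condition, let $\epsilon=n^{-\gamma}$ with $2/D<\gamma\le1/4$. Then $\mathfrak R_W=O(\epsilon^2)$ **if and only if** $W\gtrsim\epsilon^{-1-d/s}$. In particular, no signed ensemble of bounded or polylogarithmic total weight can replace the derivative term in DOPE.

## 5 Examples

The corollaries below are proved in Supplement B.5. Constants may depend on the parameters of each example.

① **Finitely many parameters.**

**Corollary 5.1.** *Let $U$ be the image of a uniform point of $[0,1]^D$ under a bi-Lipschitz map into $\mathcal B$. Then*
$$\Psi\asymp\begin{cases}\epsilon\,(1+n\epsilon^{1+d/s})^{-1/(D+1)},& sD>d,\\ \min\{\epsilon,\ n^{-s/(s+d)}\},& sD<d.\end{cases}$$
*Let $s>d$, $D\ge2$ and $\epsilon=n^{-\gamma}$. Then $\mathfrak R=O(n^{-1/2})$ if and only if*
$$\gamma\ge\gamma^*=\frac{D-1}{2(D-d/s)}\in\Big(\frac14,\frac12\Big).$$

The $n^{-1/4}$ rule therefore fails already with two parameters. For a sense of scale, the Darcy benchmark of Hess et al. has nine random coefficients, and $D=9$ gives $\gamma^*>4/9$.

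② **Infinitely many parameters.**

**Corollary 5.2.** *Let $U=a\sum_jj^{-\beta}\eta_je_j$, where the $\eta_j$ are independent and uniform on $[0,1]$, $\beta>s/d+1/2$, and $a>0$ is small enough that $U\in\mathcal B$. For $\epsilon=n^{-\gamma}$ with $0<\gamma<1/2$,*
$$\mathfrak R\asymp\frac{\epsilon}{\log^{\beta}(e+n\epsilon^{1+d/s})}.$$

At $\epsilon=n^{-1/4}$ and $s>d/3$, DOPE has error $n^{-1/2}$. The best possible model has error $n^{-1/4}(\log n)^{-\beta}$.

③ **Rough fields.**

**Corollary 5.3.** *If $s<d$ and $\epsilon=n^{-\gamma}$ with $\gamma<1/2$, then $\sqrt n\,\mathfrak R\to\infty$ for every surrogate and input law.*

• **Limitations:** The lower bounds concern the whole class $\mathcal G$. They do not rule out debiasing an operator for a short list of functionals chosen in advance. Theorem 4.2 does not determine the exact order when $n^{-1/2}\ll\epsilon^2+\Psi\lesssim\epsilon^2\log n$. The upper bounds use the input law, and we do not study the cost of computing the spaces $V_t$.

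• **Conclusion:** The second-order guarantee of DOPE transfers to a single model only when the width of the surrogate's output law is small. For high-dimensional solution families, it requires either the functional itself or polynomially large negative weights.

## A Extended related work

Unavoidable bias–variance trade-offs are studied by Low (1995) and Derumigny & Schmidt-Hieber (2023). The Gaussian identity in our lower bound is the one behind the van Trees inequality (Gill & Levit, 1995). Passing between the best linear smoother and a hardest subproblem follows Donoho et al. (1990), and random projection on a net follows Johnson & Lindenstrauss (1984).

Lemma B.2 is a case of Ilmanen's insertion lemma (Bernard, 2010), proved by convex envelopes as in Azagra et al. (2018). The spherical gradient formula in B.4 appears in Flaxman et al. (2005). Liu (2026) shows that vector-valued Lipschitz maps are harder to learn than scalar ones under product laws, using a map with $2^k$ orthogonal components. We use the same idea in B.5.

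## B Proofs

### B.1 The recalibrated operator

*Proof of Theorem 4.2(i).* Norms and inner products here are those of $L^2(P_A\otimes\mu)$. A subscript $t$ denotes projection onto the frequencies $I_t$. Assumption 3.1 gives, for every $f$,
$$\mathbb E[Rf(A,X)]=\langle\Delta,f\rangle,\qquad\mathbb E[R^2f(A,X)^2]\le2C_0\|f\|^2,\qquad\sum_tb_t^{-2}\|\Delta_t\|^2\le4^\alpha+1. \tag{3}$$

Let $\Pi$ project onto the span of $(f_r)$, whose dimension is at most $4n\Psi$. Set $\hat\Delta=\tilde S-\hat S$. By (3) and independence across trajectories,
$$\mathbb E\hat\Delta=\Pi\Delta,\qquad \mathbb E\|\hat\Delta\|^2\le\epsilon^2+8C_0\Psi.$$

Fix $g\in\mathcal G$ and put $w=\nabla g(\hat S)$. Expanding $g$ around $\hat S(A)$ gives
$$|\hat\nu g-\theta_g|\le|\langle w,\hat\Delta-\Pi\Delta\rangle|+|\langle w-\Pi w,\Delta\rangle|+\tfrac12\|\hat\Delta\|^2+\tfrac12\epsilon^2 .$$
By (3) with $f=\Pi w$, the first term has second moment at most $8C_0/n$. The frequency blocks of $\nabla g/2$ satisfy (1). Cauchy–Schwarz and (3) therefore bound the second term by
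$$\Big(\sum_tb_t^2\|w_t-\Pi_{V_t}w_t\|^2\Big)^{1/2}\Big(\sum_tb_t^{-2}\|\Delta_t\|^2\Big)^{1/2}\lesssim\Psi .$$
This proves (i). ∎

For Remark 4.3, the mean of $\hat\Delta$ becomes $\Pi(\hat\xi\Delta/\xi_0)$, which is within $\epsilon\eta$ of $\Pi\Delta$. The second-moment bound in (3) grows by a factor of at most four.

### B.2 Auxiliary results

The ellipsoid $\mathcal B$ contains an $\epsilon$-net with at most $\exp(C\epsilon^{-1/\alpha})$ points (Mityagin, 1961). Projecting it onto the first $m_0$ coordinates gives a $2\epsilon$-net
$$\mathcal N\subset\mathcal B\cap\operatorname{span}(e_1,\dots,e_{m_0}),\qquad p=|\mathcal N|\le e^{Cm_0}.$$

**Lemma B.1.** *For each $t$, take at most $2p^2$ centered Gaussian vectors in $\mathbb R^{m_t}$ with covariances $\preceq I/m_t$. Let $\Lambda_*$ be the supremum of all their norms. There is a constant $\Lambda\ge1$ such that $\mathbb E[\Lambda_*^2\mathbf 1\{\Lambda_*>\Lambda\}]\lesssim\epsilon^2$.*

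*Proof.* Each vector has norm above $\lambda$ with probability at most $2^{m_t/2}e^{-\lambda^2m_t/4}$. For a large constant $\Lambda$, a union bound gives $\mathbb P(\Lambda_*>\lambda)\le e^{-\lambda^2m_0/8}$ for all $\lambda\ge\Lambda$. Integrate this tail and use $e^{-m_0}\lesssim m_0^{-2\alpha}\le\epsilon^2$. ∎

Write $\partial^2_yg(u)=g(u+y)+g(u-y)-2g(u)$.

**Lemma B.2.** *Let $f_-\le f_+$ be real functions on $\mathbb R^q$. Suppose that $f_-+L\|\cdot\|^2$ is convex and $f_+-L\|\cdot\|^2$ is concave. Then some continuous $g$ satisfies $f_-\le g\le f_+$ and $|\partial_y^2g|\le2L\|y\|^2$.*

*Proof.* The function $H=f_++L\|\cdot\|^2$ satisfies $\partial_y^2H\le4L\|y\|^2$. Its convex envelope $\check H(u)$ is the infimum of $\sum_i\lambda_iH(u_i)$ over convex combinations $u=\sum_i\lambda_iu_i$. It lies between $f_-+L\|\cdot\|^2$ and $H$. Translating all $u_i$ by $\pm y$ shows that $\partial^2_y\check H\le4L\|y\|^2$, and convexity gives $\partial^2_y\check H\ge0$. Take $g=\check H-L\|\cdot\|^2$. ∎

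We also use the intrinsic-dimension Chernoff bound (Tropp, 2015, Theorem 7.2.1). Let $M$ be a sum of independent positive semidefinite matrices, each of norm at most $L$. If $\lambda\ge\max\{L,\|\mathbb EM\|\}$, then
$$\mathbb P(\|M\|\ge2\lambda)\le2\big(1+\operatorname{tr}(\mathbb EM)/\lambda\big)(e/4)^{\lambda/L}. \tag{4}$$
This is that theorem applied to the upper bound obtained by raising the top eigenvalue of $\mathbb EM$ to $\lambda$.

### B.3 The lower bound

*Proof of Theorem 4.2(ii).* For the bound $cn^{-1/2}$, apply Le Cam's two-point method with standard normal noise, $\Delta=\pm n^{-1/2}e_1$ and $g(u)=\langle u,e_1\rangle$. The Kullback–Leibler divergence between the two samples is $2K$.

Now assume $\Psi\ge C_*\epsilon^2\log n$. We take $C_*$ large; no other constant depends on it. Fix a learner with worst-case risk $\delta<\infty$, and put $\bar\delta=\delta+\epsilon^2$. It suffices to show that $\bar\delta\gtrsim\Psi$.

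**Step 0: Reduction to finite dimension.** Let $T$ be the first index with $b_T\le\epsilon^2$, and put $q=2m_T$. Then $q\le n^C$ and $T\lesssim\log n$. Let $Q$ project onto $\mathbb R^q=\operatorname{span}(e_1,\dots,e_q)$. We only use functionals of the form $g\circ Q$. We therefore replace $\hat\nu$ by its image under $Q$, and write $\nu_0$ for the law of $QS_0(A)$.

Call a continuous $g:\mathbb R^q\to\mathbb R$ a *test function* if $|g|\lesssim1$ on the unit ball and $|\partial_y^2g|\lesssim\|y\|^2$. Its convolutions with symmetric mollifiers converge uniformly to $g$. They have bounded Hessians, and hence bounded gradients at $0$, so they lie in a fixed multiple of $\mathcal G$. Thus every test function satisfies
$$\mathbb E_P|\hat\nu g-\nu_0g|\lesssim\delta\qquad(P\in\mathcal P). \tag{5}$$

Let $z(u)$ be a nearest point of $\mathcal N$, with ties broken in a fixed order. Put $\rho(u)=\|u-z(u)\|$ and $Z=z(U)$. Then
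$$\|U-Z\|\le2\epsilon,\qquad\mathbb E_P\|QS_0(A)-Z\|^2\le9\epsilon^2\qquad(P\in\mathcal P). \tag{6}$$
Sums over $t$ now run over $0\le t\le T$. We set
$$\tau_t=b_t^2/\Psi\le1/(C_*\log n).$$

**Step 1: A hardest Lipschitz map.** Let $\bar\nu$ be the law of $Z$. Consider tuples of Hilbert-valued maps $F_t$ on $\mathcal N$ that satisfy (1). Their Gram matrices $\mathsf K_t(z,z')=\langle F_t(z),F_t(z')\rangle$ form a compact convex set, because (1) is linear in $(\mathsf K_t)$. Every such Gram matrix is realized by a map into $\mathbb R^p$. As an integral operator on $L^2(\bar\nu)$, $\mathsf K_t$ has the same nonzero eigenvalues as $\Sigma_t=\mathbb E[F_t(Z)F_t(Z)^\top]$.

For operators $0\preceq L_t\preceq I$ on $L^2(\bar\nu)$, define
$$\Phi(\mathsf K,L)=\sum_tb_t^2\operatorname{tr}\big((I-L_t)\mathsf K_t\big)+\frac\Psi n\sum_tm_t\operatorname{tr}L_t .$$
This function is affine in each argument, so it has a saddle point. Let $v$ be its value.

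Take the minimizing $L$, and let $V_t$ be spanned by the eigenvectors of $L_t$ with eigenvalue above $1/2$. Then
$$\dim V_t\le2\operatorname{tr}L_t,\qquad I-\Pi_{V_t}\preceq2(I-L_t).$$
View $V_t$ as a subspace of $L^2(\nu)$ by composing with $z$, and set $V_t=\{0\}$ for $t>T$. In Definition 4.1, replacing $F_t$ by $F_t\circ z$ costs at most $2\epsilon^2$, and the blocks $t>T$ cost at most $\epsilon^2$. Hence
$$\Psi\le\sqrt{2v}+3\epsilon^2+2v/\Psi .$$
Since $3\epsilon^2\le\Psi/4$, this implies $v\ge\Psi^2/8$.

Now take the maximizing $\mathsf K$. Minimizing over $L$ gives
$$v/\Psi=\sum_t\sum_i\min\{\tau_t\lambda_i(\Sigma_t),\,m_t/n\}.$$
Compose each $F_t$ with a linear contraction that caps the eigenvalues of $\tau_t\Sigma_t$ at $m_t/n$, and then scale all the maps down. This preserves (1) and yields
$$\tau_t\Sigma_t\preceq\frac{m_t}nI,\qquad\mathbb E\,\ell(Z)^2=\frac\Psi8,\qquad\text{where }\ \ell(z)^2=\sum_t\tau_t\|F_t(z)\|^2 . \tag{7}$$
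The function $\ell$ is 1-Lipschitz on $\mathcal N$ and bounded by one.

**Step 2: A random solution operator.** Identify $\mathbb R^{m_t}$ with $E_t=\operatorname{span}\{e_j:m_t<j\le2m_t\}$. These spaces are orthogonal to each other and to $\mathcal N$. Let $G=(G_t)$ consist of independent $m_t\times p$ standard Gaussian matrices, and put
$$w_t(z)=m_t^{-1/2}G_tF_t(z),\qquad w=\sum_tw_t,\qquad\Delta_G(A)=\kappa\sum_t\tau_tw_t(Z),\qquad\kappa=2^{-\alpha}/\Lambda .$$
Let $\Lambda_G$ be the least number such that, for all $t,z,z'$,
$$\|w_t(z)\|\le\Lambda_G\|F_t(z)\|,\qquad\|w_t(z)-w_t(z')\|\le\Lambda_G\|F_t(z)-F_t(z')\| .$$
The event $\Gamma=\{\Lambda_G\le\Lambda\}$ is invariant under $G\mapsto-G$. Lemma B.1 gives
$$\mathbb E[\Lambda_G^2\mathbf 1_{\Gamma^c}]\lesssim\epsilon^2 . \tag{8}$$
On $\Gamma$, we have $\|\Delta_G(a)\|\le1$ for every $a$, and (7) gives
$$\sum_tb_t^{-2}\,\mathbb E_A\|\kappa\tau_tw_t(Z)\|^2\le\kappa^2\Lambda^2\,\mathbb E\,\ell(Z)^2/\Psi\le4^{-\alpha}.$$
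So $\Delta_G$ meets the first two conditions of Assumption 3.1.

To meet the third, put $\Delta'_G(a)=\Delta_G(a)\mathbf 1\{\|\Delta_G(a)\|_\infty\le1\}$. Let $P_G$ and $P'_G$ be the models with errors $\Delta_G$ and $\Delta_G'$, and with independent standard normal noise $\zeta_{ik}$. Then $P_G'\in\mathcal P$ for $G\in\Gamma$.

The truncation is rarely active. For fixed $(a,x)$, the variable $\Delta_G(a)(x)$ is centered Gaussian with variance at most $2\tau_0^2$. On $\Gamma$, it is $n^C$-Lipschitz in $x$, because $\Delta_G(a)$ lies in the unit ball of $\mathbb R^q$. Let $\pi_G=P_A(\Delta_G\ne\Delta_G')$. A union bound over a grid of polynomial size gives
$$\mathbb E[\pi_G\mathbf 1_\Gamma]\le n^{C}e^{-1/(16\tau_0^2)}\le n^{-2}. \tag{9}$$
The samples under $P_G$ and $P_G'$ are within total variation distance $n\pi_G$.

**Step 3: Three test functions.** Fix $G\in\Gamma$ and work under $P_G'$.

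*(a) The model stays near the net.* The squared distance to the convex set $Q\mathcal B$ is a test function. Its $\nu_0$-mean is at most $\epsilon^2$. Since $\rho\le\operatorname{dist}(\cdot,Q\mathcal B)+2\epsilon$, (5) gives
$$\mathbb E_{P'_G}\,\hat\nu\rho^2\lesssim\bar\delta . \tag{10}$$

*(b) The model cannot move mass to where $\ell$ is large.* For all $u,z,z'$,
$$\ell(z)^2-3\|u-z\|^2\le3\ell(z')^2+3\|u-z'\|^2 .$$
Lemma B.2 places a test function between the maximum over $z$ of the left side and the minimum over $z'$ of the right side. By (5)–(7) and (10),
$$\mathbb E_{P'_G}\,\hat\nu\big[(\ell\circ z)^2\big]\le\Psi+C\bar\delta . \tag{11}$$

*(c) The model must follow $w$.* Since $w$ is $\Lambda$-Lipschitz and orthogonal to $\mathcal N$,
$$\langle w(z)-w(z'),u\rangle\le\Lambda\|z-z'\|\min\{\|u-z\|,\|u-z'\|\}\le\Lambda\big(\|u-z\|^2+\|u-z'\|^2\big).$$
Apply Lemma B.2 to
$$f_-(u)=\max_z\{\langle w(z),u\rangle-\Lambda\|u-z\|^2\},\qquad f_+(u)=\min_z\{\langle w(z),u\rangle+\Lambda\|u-z\|^2\}.$$
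We obtain a test function $g$, depending on $G$ but not on the data, such that
$$|g(u)-\langle w(z),u\rangle|\le\Lambda\|u-z\|^2\qquad\text{for all }u\in\mathbb R^q,\ z\in\mathcal N .$$
Define
$$y(u)=(u-z(u))\mathbf 1\{\rho(u)\le1\},\qquad H=\int\langle w(z(u)),y(u)\rangle\,\mathrm d\hat\nu(u).$$
Then $\hat\nu g\le H+2\Lambda\,\hat\nu\rho^2$. Combining (5), (6) and (10) yields
$$\mathbb E_{P'_G}H\ge\mathbb E_A\langle w(Z),U+\Delta_G'(A)\rangle-C\bar\delta . \tag{12}$$

**Step 4: Averaging over the prior.** From now on, $\mathbb E$ refers to Gaussian $G$ and data drawn from $P_G$. Put
$$J_1=\hat\nu\|y\|^2,\qquad J_2=\hat\nu\big[(\ell\circ z)^2\big].$$
For every $G$, we have $J_1,J_2\le1$, $|H|\le\Lambda_G$ and $0\le\langle w(Z),\Delta_G(A)\rangle\le\Lambda_G^2$.

Use $\|y\|\le\rho$ in (10), and integrate (10)–(12) over $\Gamma$. By (9), removing the primes costs $O(1/n)=O(\epsilon^2)$. The term $\mathbb E_A\langle w(Z),U\rangle$ is odd in $G$, so its integral over $\Gamma$ is zero. By (8), adding $\Gamma^c$ to the remaining integrals costs $O(\epsilon^2)$. Finally, $\mathbb E\langle w(Z),\Delta_G(A)\rangle=\kappa\,\mathbb E\,\ell(Z)^2$. Therefore
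$$\mathbb EH\ge\kappa\Psi/8-C\bar\delta,\qquad\mathbb EJ_1\lesssim\bar\delta,\qquad\mathbb EJ_2\lesssim\Psi+\bar\delta . \tag{13}$$

**Step 5: The data limit how well the model can follow $w$.** Let $\mathbf e_t(x)=(e_j(x))_{m_t<j\le2m_t}$ and
$$\Xi_t=\sum_{i,k}\zeta_{ik}\,\mathbf e_t(X_{ik})F_t(Z_i)^\top .$$
Condition on the inputs and locations. The residuals $Y_{ik}-\hat S(A_i)(X_{ik})$ form a vector $\mathsf AG+\zeta$, where $\mathsf A$ is linear and $(\mathsf A^\top\zeta)_t=\kappa\tau_tm_t^{-1/2}\Xi_t$.

The centered Gaussian vector $G-\mathsf A^\top\zeta$ is uncorrelated with $\mathsf AG+\zeta$, and is therefore independent of $\hat\nu$. For fixed $\hat\nu$, the quantity $H$ is linear in $G$ with bounded coefficients. We may thus replace $G$ by $\mathsf A^\top\zeta$ in its expectation:
$$\mathbb EH=\kappa\,\mathbb E\int\sum_t\frac{\tau_t}{m_t}\big\langle y(u),\Xi_tF_t(z(u))\big\rangle\,\mathrm d\hat\nu(u). \tag{14}$$

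To bound the right side, let $M_t=\sum_{i,k}\phi_{ik}\phi_{ik}^\top$, where $\phi_{ik}=\mathbf e_t(X_{ik})\otimes F_t(Z_i)$. The $n$ trajectories contribute independent summands, each of trace at most $2Km_t$. The design density is at most $C_0$, so (7) gives
$$\|\mathbb EM_t\|\le\lambda_t:=KC_0m_t/\tau_t.$$
Put $\omega^2=\max_t\|M_t\|/\lambda_t$. We always have $\omega^2\le2n$, and (4) gives
$$\mathbb P(\omega^2>2)\le2(T+1)(1+2n)(e/4)^{1/(2\tau_0)}\le n^{-2}.$$

Given the inputs and locations, $\Xi_tF_t(z)$ is centered Gaussian in $\mathbb R^{m_t}$ with covariance $\preceq\|M_t\|\,\|F_t(z)\|^2I$. Lemma B.1 therefore applies conditionally to
$$\Lambda'=\max_{t,z}\frac{\|\Xi_tF_t(z)\|}{\sqrt{m_t\|M_t\|}\,\|F_t(z)\|},\qquad\text{with }0/0=0 .$$
By the definitions of $\Lambda'$ and $\omega$, for all $t$ and $z$,
$$\frac{\tau_t}{m_t}\|\Xi_tF_t(z)\|\le\sqrt{KC_0}\,\Lambda'\omega\sqrt{\tau_t}\,\|F_t(z)\|.$$
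Cauchy–Schwarz in (14), first over $t$ and then over $\hat\nu$, gives $\mathbb EH\lesssim\mathbb E[\Lambda'\omega\sqrt{J_1J_2}]$.

The event $\{\omega^2>2\}$ contributes $O(n^{-3/2})$ to this expectation. The event $\{\omega^2\le2,\Lambda'>\Lambda\}$ contributes $O(\epsilon^2)$. Elsewhere $\Lambda'\omega$ is bounded, so
$$\mathbb EH\lesssim\sqrt{\mathbb EJ_1\,\mathbb EJ_2}+\epsilon^2 .$$
Together with (13), this yields $\Psi\lesssim\bar\delta+\sqrt{\bar\delta\,\Psi}$. Hence $\bar\delta\gtrsim\Psi$, as required. ∎

### B.4 Signed ensembles

*Proof of Theorem 4.4.*

**Step 1: Upper bound.** Let $h_t=C_12^{t(1+\alpha)/2}m_0/W$, with $C_1$ large. Let $v$ be uniform on the unit sphere of $\operatorname{span}\{e_j:j\in I_t\}$. With $\delta_u$ denoting a point mass, define
$$\varsigma_{t,u,x}=\frac{|I_t|}{h_t}\,\mathbb E_v\big[v(x)\,\delta_{u+h_tv}\big],\qquad\hat\nu=\nu+\frac1{nK}\sum_{i,k}R_{ik}\sum_{t:\,h_t\le1}\varsigma_{t,U_i,X_{ik}} .$$
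Since $\mathbb E_vv(x)^2\le2$ and $\alpha>1$, the inner sum has total variation $\lesssim\sum_tm_t/h_t\lesssim W/C_1$. By (3) and Chebyshev's inequality, the average of the $|R_{ik}|$ exceeds $2\sqrt{2C_0}$ with probability at most $1/n$. On that event, output $\nu$ instead. This adds $O(1/n)$ to the risk and makes the total variation at most $W$.

By the divergence theorem, $\varsigma_{t,u,x}g=\tilde w_t(u)(x)$. Here $\tilde w_t(u)$ is the average of $(\nabla g)_t$ over the ball of radius $h_t$ around $u$ in the directions $I_t$. Set $\tilde w_t=0$ when $h_t>1$. On $\mathcal B$, we then have $\|\tilde w_t-(\nabla g)_t\|\le2h_t$ for all $t$, and $\|\sum_t\tilde w_t\|\lesssim1$.

By (3) and Taylor's formula, $\hat\nu g$ has variance $O(1/n)$ and bias at most of order
$$\epsilon^2+\sum_th_tb_t\lesssim\epsilon^2+\epsilon m_0/W.$$
Since $m_0\asymp\epsilon^{-d/s}$, the upper bound follows.

**Step 2: Hard instances.** Let $m\asymp m_0$ be the least $d$-th power of an integer with $m\ge m_0$. Divide $\Omega$ into $m$ congruent cells. Let $\varphi_1,\dots,\varphi_m$ be $L^2$-normalized rescalings of a smooth bump, one inside each cell. For $|c_l|\le1$, the function $m^{-1/2}\sum_lc_l\varphi_l$ has $L^2$ norm at most one, supremum norm $O(1)$, and Sobolev norm $O(m^\alpha)=O(1/\epsilon)$. The last bound follows from disjointness of the supports for integer orders, and by interpolation in general.

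Put $h=c_1\min\{n^{-2/D},m/W\}$ with $c_1$ small. Place $\asymp h^{-D}$ disjoint cubes of side $h$, indexed by $r$, inside the given cube. Let $\chi_r(u)$ be a rescaling of a fixed smooth bump in the first $D$ coordinates of $u$, supported inside cube $r$. Normalize the bump so that $\|\mathrm D^k\chi_r\|\le h^{-k}$ for $k=0,1,2$. The lower density bound gives $\mathbb E\sum_r\chi_r(U)^2\gtrsim1$.

Draw independent uniform signs $\sigma_{rl}$ and an independent uniform phase $\vartheta$. Define
$$f_r(u)=\frac{h^2}m\sum_l\sigma_{rl}\sin\Big(\frac{\sqrt m\,\langle u,\varphi_l\rangle}h+\vartheta\Big),$$
$$g=\frac14\sum_r\chi_rf_r,\qquad\Delta(A)=\frac{c_2\epsilon}h\sum_r\chi_r(U)\nabla f_r(U).$$
Orthonormality gives $\|\mathrm D^kf_r\|\le h^{2-k}$ for $k=0,1,2$, so $g\in\mathcal G$. For small $c_2$, we have $\|\Delta(a)\|_\infty\le\epsilon/2$ and $\|\Delta(a)\|_s\le1$. Let $Y-\hat S(A)(X)$ take the values $\pm1$ with conditional mean $\Delta(A)(X)$. This distribution belongs to $\mathcal P$.

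**Step 3: Comparison.** For each $u$, the prior means of $f_r(u)$ and $f_r(u)\nabla f_r(u)$ vanish, and the prior mean of $\|\nabla f_r(u)\|^2$ is $h^2/2$. Taylor's formula therefore gives
$$\mathbb E\theta_g\ge\frac{c_2\epsilon h}8\,\mathbb E\sum_r\chi_r(U)^2-\epsilon^2\ge c_3\epsilon h-\epsilon^2,$$
where $c_3$ does not depend on $c_1$.

Let $n_r$ count the trajectories whose surrogate output falls in cube $r$, and let $n_{rl}$ count their measurements in cell $l$. Given $\vartheta$, the likelihood factor of each measurement involves at most one sign. The posterior mean of $\sigma_{rl}$ is the hyperbolic tangent of half its log-likelihood ratio, so
$$|\mathbb E[\sigma_{rl}\mid\text{data},\vartheta]|\le n_{rl}\operatorname{artanh}(\epsilon/2)\le\epsilon n_{rl}.$$
Consequently,
$$\sup_u|\mathbb E[g(u)\mid\text{data},\vartheta]|\le\frac{K\epsilon h^2}{m}\max_rn_r.$$
Counting pairs of trajectories in a common cube gives $\mathbb E\max_rn_r\le1+Cn^2h^D\lesssim1$. Hence every learner of total variation at most $W$ satisfies
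$$\mathbb E\,\hat\nu g\le CW\epsilon h^2/m\le Cc_1\epsilon h .$$
For small $c_1$, its average error is at least $c_3\epsilon h/2-\epsilon^2$. This proves the lower bound. ∎

### B.5 Evaluating the width

Let
$$d_N=\inf_{\dim V\le N}\ \sup_f\|f-\Pi_Vf\|_{L^2(\nu)},$$
where $f$ ranges over the 1-Lipschitz maps from $\mathcal B$ to the unit ball of $\ell^2$. Put $y_t=nb_t/m_t$. Restricting $F$ to a single block gives a lower bound on $\Psi$, and choosing each $V_t$ separately gives an upper bound:
$$\sup_t\psi_t\le\Psi\le\sum_t\psi_t,\qquad\psi_t=b_t\min_{N\ge0}\{d_N+N/y_t\}. \tag{15}$$
If an admissible $f$ has $N'>N$ orthogonal components, each of squared $L^2(\nu)$ norm at least $a_0$, then Bessel's inequality gives
$$d_N^2\ge a_0(N'-N). \tag{16}$$

*Proof of Corollary 5.1.* Piecewise constant functions on a grid in $[0,1]^D$ give $d_N\lesssim(N+1)^{-1/D}$.

For the converse, choose $N'=2(N+1)$ points $u_r$ of the support that are $2h$-separated, with $h\asymp(N+1)^{-1/D}$ and $h\le1$. The map with components $(h-\|u-u_r\|)_+$ is admissible. Its components have disjoint supports and squared norms $\gtrsim h^{2+D}$. By (16), $d_N\asymp(N+1)^{-1/D}$.

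It follows that $\psi_t\asymp b_t(1+y_t)^{-1/(D+1)}$. This is of order $(m_t^{1-\alpha D}/n)^{1/(D+1)}$ while $y_t\ge1$, and of order $m_t^{-\alpha}$ afterwards. For $\alpha D\ne1$, the terms decay geometrically away from their maximum, so (15) gives the stated orders.

If $\alpha>1$ and $\epsilon=n^{-\gamma}$, then
$$\Psi\asymp n^{-[1+\gamma(D-1/\alpha)]/(D+1)}.$$
For $\gamma\ge\gamma^*$, Theorem 4.2(i) gives the rate $n^{-1/2}$. For $1/4<\gamma<\gamma^*$, part (ii) gives $\sqrt n\,\mathfrak R\to\infty$. Smaller values of $\gamma$ follow because $\mathfrak R$ is nondecreasing in $\epsilon$. ∎

*Proof of Corollary 5.2.* Write $a_j=aj^{-\beta}$. For the lower bound on $d_N$, take
$$f(u)=\frac{a_k}{2\pi}\bigotimes_{j\le k}\Big(\cos\frac{2\pi\langle u,e_j\rangle}{a_j},\ \sin\frac{2\pi\langle u,e_j\rangle}{a_j}\Big).$$
Its partial derivatives are orthogonal and have norm at most one, so $f$ is admissible. Its $2^k$ components are orthogonal in $L^2(\nu)$ and have equal norms. By (16), $d_N\gtrsim a_k$ for $N\le2^{k-1}$.

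For the upper bound, expand an admissible $f$ in the orthonormal tensor cosine basis of $[0,1]^{\mathbb N}$. This basis is indexed by finitely supported sequences $\mathbf r$ of nonnegative integers. Since $f$ is $a_j$-Lipschitz in $\eta_j$, its coefficients satisfy
$$\sum_{\mathbf r}r_j^2\|f_{\mathbf r}\|^2\le a_j^2\qquad\text{for each }j.$$
Let $\varpi(x)=x^{2\beta}$ for $x\le1$ and $\varpi(x)=x^{\beta-1/2}$ for $x>1$. Keep the indices with $\sum_j\varpi(j/k)r_j^2\le k$. The squared error is at most $k^{-1}\sum_j\varpi(j/k)a_j^2\lesssim a_k^2$. The number of indices kept is at most
$$e^k\prod_j\big(1-e^{-\varpi(j/k)}\big)^{-1}\le\exp\Big(k-k\int_0^\infty\log\big(1-e^{-\varpi(x)}\big)\,\mathrm dx\Big)\le e^{Ck}.$$

Thus $d_N\asymp\log^{-\beta}(N+2)$, and $\psi_t\asymp b_t\log^{-\beta}(e+y_t)$. Since $\log(e+y_0)\lesssim(1+t)\log(e+y_t)$, we have $\sum_t\psi_t\lesssim\psi_0$. By (15), $\Psi$ has the order stated for $\mathfrak R$. It dominates both $n^{-1/2}$ and $\epsilon^2\log n$, so Theorem 4.2 applies. ∎

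*Proof of Corollary 5.3.* Constant maps show that $d_0=1$, so $\psi_t\ge\min\{b_t,m_t/n\}$. By (15), every $\nu$ satisfies $\Psi\gtrsim\min\{\epsilon,n^{-\alpha/(1+\alpha)}\}$. Here $\alpha/(1+\alpha)<1/2$. Apply Theorem 4.2(ii) when $1/4<\gamma<1/2$, and monotonicity in $\epsilon$ otherwise. ∎
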